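# The Limits of Uniformly Valid Inference in Nonparametric Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what uniformly valid procedures can learn in conditional moment models with unknown functions. Residuals are bounded and continuous and satisfy an interior condition. The parameter space need only be separable, and identification is not assumed. The answer is a relaxed identified set, in which the structural function is replaced by any latent variable whose samples the parameter space can interpolate. We construct a test and a confidence region, valid in finite samples, that eventually exclude everything outside this set. If the endogenous variables and instruments have a joint density, no valid procedure excludes a point inside it with probability above its level, at any sample size, and our test attains the best exponential rate. In the additive model, all misspecification is detectable if and only if the parameter space is Glivenko–Cantelli. If the law of the regressor is known, the condition is total boundedness in $L^1$. With a joint density, a nonatomic regressor, and a function known only to be smooth with values in $[0,1]$, valid regions for weighted averages cannot improve on bounds that ignore the exclusion restriction, even under point identification.

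**Keywords:** Instrumental variables, partial identification, uniform inference, testability, Glivenko–Cantelli classes.

## 1. INTRODUCTION

A structural function with an endogenous argument is commonly specified by

$$Y=\theta_0(X)+\varepsilon,\qquad E[\varepsilon|Z]=0,\qquad \theta_0\in\Theta. \tag{1}$$

Its identification rests on a completeness condition (Newey and Powell (2003)), which Santos (2012) showed to fail on a dense set of distributions. He proposed to work with the set $\Theta_0(P)$ of all solutions under the law $P$ of the data, and to test

$$H_0:\Theta_0(P)\cap R\neq\emptyset. \tag{2}$$

His test is justified pointwise in $P$, for linear restrictions $R$ and a Sobolev ball $\Theta$ of known radius. He noted that the radius can drive the conclusions, and he left its removal for later work (his Remarks 2.2, 2.3, and 3.1).

This raises a question that precedes the choice of a statistic. The identified set describes what would be known if $P$ were known. How much of it can be learned by procedures that control size over the whole model, and what does this require of $\Theta$?

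We answer the question for conditional moment models with bounded, continuous residuals, under an interior condition and a separability condition. In model (1), call a latent variable $S$ a *relaxed solution* if $E[Y-S|Z]=0$ and almost every finite sample $(X_i,S_i)$ can be fitted arbitrarily well by an element of $\Theta$. Every ordinary solution gives a relaxed one. A relaxed solution, however, may depend on $Z$ given $X$. We prove four results.

1. One test, valid at every sample size, is consistent against every distribution with no relaxed solution. The associated confidence region shrinks to the values generated by relaxed solutions.
2. If $(Y,X)$ and $Z$ have a joint density, nothing more can be learned. Every valid region covers each such value with its nominal probability, at every sample size. We also find the best exponential rate at which evidence against (2) can accumulate, and our test attains it.
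3. In model (1), every misspecified distribution with a given law of $X$ can be detected if and only if $\Theta$ is Glivenko–Cantelli for that law. When that law is known, total boundedness in $L^1$ is necessary and sufficient. Conditions usually imposed for the sake of a proof are therefore necessary for inference.
4. The radius cannot be removed. If $\theta_0$ is only known to be smooth with values in $[0,1]$ and $X$ is nonatomic, the relaxed bounds on $E[a(X)\theta_0(X)]$ are those obtained by letting $Z$ enter $\theta_0$ directly.

Uniform inference under smoothness or further regularity conditions is developed by Babii (2020) and Chernozhukov, Newey, and Santos (2023), and for linear systems by Bai et al. (2026). Canay, Santos, and Shaikh (2013) proved that completeness is not testable, while Freyberger (2017) found testable implications under compactness. Smucler, Robins, and Rotnitzky (2025) showed that valid regions must be wide under some distributions, and they posed the construction of such regions as an open problem. For the models considered here, we construct them and determine their limit at each distribution with a joint density.

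Several ingredients come from elsewhere. Abstract criteria for testability and for optimal evidence, in terms of convex hulls of the null, are due to Le Cam and Kraft (see Kraft (1955)) and to Larsson, Ramdas, and Ruf (2025). Our results evaluate such criteria in terms of a single observation. Mixture arguments for impossibility appear in Robins and Ritov (1997) and Shah and Peters (2020). The closest precedent is Barber (2020), who found the limit of distribution-free inference in binary regression, and whose resampling device we adapt.

Our statistic combines universal inference (Wasserman, Ramdas, and Balakrishnan (2020)) with betting martingales (Waudby-Smith and Ramdas (2024)). Its rate involves conditional empirical likelihood (Kitamura, Tripathi, and Ahn (2004)) in the dual form of Honda and Takemura (2010). Kitamura, Santos, and Shaikh (2012) study large-deviation optimality for finite-dimensional parameters. Finally, the link between interpolation and the failure of uniform laws of large numbers is due to Vapnik and Chervonenkis (see Vapnik (1998)) and Talagrand (1987). Theorem 2.1 describes the full limit when such laws fail.

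Section 2 introduces relaxed solutions. Section 3 constructs the procedures and establishes their optimality. Section 4 specializes to model (1), and Section 5 concludes. Proofs are in the Appendix.

## 2. PARTIAL IDENTIFICATION

### 2.1. *The Model*

We observe $n$ independent copies of $W=(Y,X,Z)\in\mathcal W=\mathcal Y\times\mathcal X\times\mathcal Z$. A parameter is a pair $\theta=(\theta^X,\theta^Z)$ of Borel maps $\theta^X:\mathcal X\to\mathcal S$ and $\theta^Z:\mathcal Z\to\mathcal T$. All five spaces are compact metric. We never require continuity in $x$ or $z$, so $\mathcal X$ and $\mathcal Z$ may be arbitrary Euclidean Borel sets, suitably remetrized.

Write $\theta(W)=(\theta^X(X),\theta^Z(Z))$. For a residual $\rho:\mathcal Y\times\mathcal S\times\mathcal T\to\mathbf R^k$ and any Borel law $Q$ on $\mathcal W$, the identified set is

$$\Theta_0(Q)\equiv\{\theta\in\Theta:E_Q[\rho(Y,\theta(W))|Z]=0\}.$$

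Model (1) has $\rho=y-s$ and no component $\theta^Z$. Since $\Theta$ may be replaced by $\Theta\cap R$, hypothesis (2) takes the form

$$P\in\mathbf P_0\equiv\{Q:\Theta_0(Q)\ne\emptyset\}.$$

Let $K_\theta$ be the closure of the range of $\theta^X$. Nonempty compact sets $K\subseteq\mathcal S$ carry the Hausdorff metric. Let $C(t,K)$ be the convex hull of $\{\rho(y,s,t):y\in\mathcal Y,\ s\in K\}$.

**ASSUMPTION 2.1.** *(i) $\rho$ is continuous. (ii) For some $c>0$, all $\theta\in\Theta$, and all $z$, the set $C(\theta^Z(z),K_\theta)$ contains the ball of radius $c$ about zero.*

**ASSUMPTION 2.2.** *$\Theta$ is nonempty. It has a countable subset such that each $\theta\in\Theta$ is the pointwise limit of a sequence $\theta_j$ from that subset with $K_{\theta_j}\to K_\theta$.*

In model (1), Assumption 2.1 holds if $\mathcal Y=[-c,1+c]$ and $0\le\theta\le1$. Assumption 2.2 is needed only for measurability. It holds whenever $\Theta$ is separable in the uniform metric, and hence for every nonempty set of continuous functions.

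Our converse results need one condition on the true law.

**ASSUMPTION 2.3.** *$P$ is absolutely continuous with respect to $P_{YX}\otimes P_Z$.*

This holds if $Z$ is discrete or if $W$ has a Lebesgue density. Continuous exogenous regressors are then part of $Z$ and enter through $\theta^Z$.

The parameters of interest are

$$f(Q,\theta)\equiv E_Q[m(Y,\theta(W))],\qquad m\text{ continuous},\quad |m|\le1.$$

Known bounded functions of $X$ or $Z$, and bounded functionals such as the level of $\theta$ at a point, can be appended to $\theta$ as extra coordinates. This preserves separability in the uniform metric, and we suppress such coordinates.

A possibly randomized test is *valid* at level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ on $\mathbf P_0$. A closed random set $C\subseteq\mathbf R$ is a *valid region* if

$$Q(f(Q,\theta)\in C)\ge1-\alpha\quad\text{for all }Q\text{ and all }\theta\in\Theta_0(Q). \tag{3}$$

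### 2.2. *Relaxed Solutions*

Let $\mathcal F$ be a class of Borel maps from $\mathcal W$ to a compact metric space $(\mathcal V,d)$. A law $\nu$ of $(W,V)$ is *interpolable* if independent draws from it satisfy

$$\inf_{g\in\mathcal F}\max_{i\le N}d(g(W_i),V_i)=0\quad\text{a.s., for every }N. \tag{4}$$

Let $\mathcal N(P)$ be the set of interpolable laws under which $W\sim P$. Let $\hat\nu_{n,g}$ be the empirical law of $(W_i,g(W_i))_{i\le n}$. Laws carry the bounded Lipschitz metric.

The next result is a law of large numbers with no restriction on the complexity of $\mathcal F$.

**THEOREM 2.1.** *If $\mathcal F$ is nonempty and countable, then $\mathcal N(P)$ is nonempty and compact, and $\{\hat\nu_{n,g}:g\in\mathcal F\}$ converges to $\mathcal N(P)$ in Hausdorff distance, $P$-almost surely.*

We apply this with $\mathcal F=\Theta$ and $V=(S,T)$. Assumption 2.2 lets us replace $\Theta$ by its countable subset. The set of *relaxed solutions* and the *relaxed identified set* for $f$ are

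$$\mathcal N_0(P)\equiv\{\nu\in\mathcal N(P):E_\nu[\rho(Y,S,T)|Z,T]=0\},$$

$$\Gamma(P)\equiv\{E_\nu[m(Y,S,T)]:\nu\in\mathcal N_0(P)\}.$$

To see why these matter in model (1), draw a finite population, much larger than the sample, from a relaxed solution. Some $\theta\in\Theta$ reproduces the latent value of each member. The model then nearly holds in that population, because $X$ carries information about $Z$ at a resolution the sample never reveals.

### 2.3. *Examples*

**EXAMPLE 2.1 (Known Radius).** Let $\Theta$ be compact in the uniform metric, as in Santos (2012). Under an interpolable law, the sample mean of $d(\theta(W),V)$ has infimum zero and converges uniformly in $\theta$. Hence $V=\theta(W)$ for some $\theta\in\Theta$, and $\Gamma(P)$ is the ordinary identified set.

**EXAMPLE 2.2 (Unknown Radius).** In model (1), let $\mathcal X=[0,1]^d$. Let $\Theta$ be a set of continuous functions into $[0,1]$ that contains all polynomials with values in $[0,1]$. If $X$ is nonatomic, the $X_i$ are distinct. By Bernstein approximation, every law of $(W,S)$ with $W\sim P$ and $S\in[0,1]$ is then interpolable.

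**EXAMPLE 2.3 (Covariates).** Let $Y=g(X,Z_2)+\varepsilon$, with $Z=(Z_1,Z_2)$, $X,Z_2\in[0,1]$, and $\mathcal Y=[-c,1+c]$. Let $\mathcal T$ be a compact convex set of continuous functions from $[0,1]$ to $[0,1]$ that contains the constants. Require only that $z_2\mapsto g(\cdot,z_2)\in\mathcal T$ be continuous. Take $\theta^X(x)=x$, $\theta^Z(z)=g(\cdot,z_2)$, and $\rho=y-t(s)$.

If $Z_2$ is nonatomic and $E[Y|Z]\in[0,1]$, then $S=X$ and the constant function $T\equiv E[Y|Z]$ form a relaxed solution. Thus zero belongs to the relaxed identified set of $E[g(1,Z_2)-g(0,Z_2)]$, however strong the instrument is.

## 3. TEST STATISTIC

### 3.1. *Definitions and Notation*

For $(t,K)$ such that $C(t,K)$ contains the ball of radius $c$, let

$$\Lambda(t,K)\equiv\{\lambda\in\mathbf R^k:1+\lambda'v\ge0\text{ for all }v\in C(t,K)\}.$$

This set contains a neighborhood of zero and lies in the ball of radius $1/c$. The continuous map

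$$[a]_{t,K}\equiv a\Big/\max\Big\{1,\max_{v\in C(t,K)}(-a'v)\Big\}$$

retracts $\mathbf R^k$ onto it. Fix a countable dense set of continuous functions $g:\mathcal Z\times\mathcal T\to\mathbf R^k$. Let $\lambda_1,\lambda_2,\ldots$ enumerate the maps

$$(z,t,K)\mapsto(1-1/l)[g(z,t)]_{t,K},\qquad l=1,2,\ldots.$$

Our statistic is $L_n\equiv\inf_{\theta\in\Theta}L_n(\theta)$, where

$$L_n(\theta)\equiv\sum_{j\ge1}2^{-j}\prod_{i=1}^n\Big\{1+\lambda_j(Z_i,\theta^Z(Z_i),K_\theta)'\rho(Y_i,\theta(W_i))\Big\}. \tag{5}$$

To describe its growth, define for a law $\pi$ on $\mathcal Y\times K$

$$D(\pi,t,K)\equiv\sup_{\lambda\in\Lambda(t,K)}\int\log\{1+\lambda'\rho(y,s,t)\}\,d\pi(y,s).$$

Now apply definition (4) to the maps $w\mapsto(\theta(w),K_\theta)$. Under an interpolable law the last coordinate is constant, since it agrees across two independent draws. Such laws can therefore be written as pairs $(\nu,K)$. Let $\mathcal N^+(P)$ be the set of these pairs with $W\sim P$.

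With $\nu_{Z,T}$ denoting the conditional law of $(Y,S)$ given $(Z,T)$, set

$$I(\nu,K)\equiv E_\nu[D(\nu_{Z,T},T,K)],\qquad I(P)\equiv\inf_{(\nu,K)\in\mathcal N^+(P)}I(\nu,K). \tag{6}$$

### 3.2. *Size and Power*

**THEOREM 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) For every $Q\in\mathbf P_0$, $E_Q[L_n]\le1$ and $Q(\sup_nL_n\ge1/\alpha)\le\alpha$.*

*(ii) For every $P$, $\liminf_n n^{-1}\log L_n\ge I(P)$ almost surely. Moreover, $I(P)=0$ if and only if $\mathcal N_0(P)\neq\emptyset$.*

*(iii) Let $P$ satisfy Assumption 2.3, and fix any $n$. Every statistic $F\ge0$ with $\sup_{Q\in\mathbf P_0}E_Q[F]\le1$ satisfies $E_P[\log F]\le nI(P)$. In particular, if a valid level $\alpha$ test has power $\beta\ge\alpha$ at $P$, then*

$$\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}\le nI(P). \tag{7}$$

Under Assumption 2.3 there are thus exactly two cases. If a relaxed solution exists, no valid test has power above its level. Otherwise, the test that rejects when $L_n\ge1/\alpha$ is consistent.

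The rate $I(P)$ is exact. At levels $\alpha_n=e^{-nr}$, our test has power tending to one if $r<I(P)$. If $r>I(P)$, then (7) bounds the limiting power of every valid test by $I(P)/r<1$.

**REMARK 3.1.** Part (iii) holds at each $n$ with $\alpha$ equal to any bound on the actual size. Requiring uniform validity only asymptotically therefore does not avoid it.

**REMARK 3.2.** In the setting of Santos (2012), with bounded outcomes satisfying Assumption 2.1, the test is valid in finite samples and consistent for any uniformly closed $R$ that meets $\Theta$. This includes nonlinear and inequality restrictions.

### 3.3. *Confidence Regions*

Let $m_n(\theta)$ be the sample mean of $m(Y,\theta(W))$, and let $\delta_n=\{2\log(6/\alpha)/n\}^{1/2}$. Define

$$C_n\equiv\operatorname{cl}\bigcup_{\theta\in\Theta:\,L_n(\theta)<3/\alpha}[m_n(\theta)-\delta_n,\ m_n(\theta)+\delta_n]. \tag{8}$$

We say that $C_n$ *shrinks to* a set if, almost surely, it is eventually contained in every $\eta$-neighborhood of that set. Neighborhoods of the empty set are empty.

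**THEOREM 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) $C_n$ is a valid region for every $n$.*

*(ii) Under every $P$, $C_n$ shrinks to $\Gamma(P)$.*

*(iii) If $P$ satisfies Assumption 2.3, then every valid region $C$, at every sample size, satisfies $P(\gamma\in C)\ge1-\alpha$ for all $\gamma\in\Gamma(P)$.*

**REMARK 3.3.** Versions of known impossibility results follow by exhibiting a relaxed solution. Example 2.3 gives an analogue of Shah and Peters (2020).

For completeness, take $\rho=s$ and $m=s^2$, and let $\Theta$ consist of the continuous maps of $[0,1]$ onto $[-1,1]$. If $X$ is nonatomic, an independent random sign is a relaxed solution, so $1\in\Gamma(P)$. A level $\alpha$ test of the null that bounded completeness fails gives a valid region: $\{0\}$ upon rejection, and $[0,1]$ otherwise. Under Assumption 2.3 its power is therefore at most $\alpha$, as in Canay, Santos, and Shaikh (2013).

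### 3.4. *A Known Regressor Distribution*

The least favorable laws behind Theorems 3.1 and 3.2 have finite support. One may prefer to exclude irregular distributions of $X$. We consider the strongest such restriction, in which the law $\mu$ of $X$ is known. Call a procedure *$\mu$-valid* if it is valid over the laws $Q$ with $Q_X=\mu$.

Suppose there is no component $\theta^Z$. Let $G_\theta$ be the law of $(X,\theta(X))$ under $\mu$, and let $\mathcal G$ be the weak closure of $\{G_\theta:\theta\in\Theta\}$. These are the Young measures generated by $\Theta$ (Valadier (1990)). Define

$$\Gamma_\mu(P)\equiv\{E_\nu[m(Y,S)]:\ \nu_W=P,\ \nu_{XS}\in\mathcal G,\ E_\nu[\rho(Y,S)|Z]=0\}.$$

Since $\mathcal X\times\mathcal S$ is compact, there are $\epsilon_n\to0$ such that every law on it is at distance less than $\epsilon_n$ from its empirical law with probability at least $1-\alpha/3$. Define $C_n^\mu$ as in (8), with the added requirement that the empirical law of $(X_i,\theta(X_i))$ be at distance less than $\epsilon_n$ from $G_\theta$.

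**THEOREM 3.3.** *Let Assumptions 2.1 and 2.2 hold with no component $\theta^Z$. Suppose that for each $s$ the convex hull of $\rho(\mathcal Y,s)$ contains the ball of radius $c$. Then $C_n^\mu$ is $\mu$-valid, and it shrinks to $\Gamma_\mu(P)$ under every $P$ with $P_X=\mu$. If such a $P$ satisfies Assumption 2.3, every $\mu$-valid region, at every sample size, covers each point of $\Gamma_\mu(P)$ with probability at least $1-\alpha$.*

## 4. THE ADDITIVE MODEL

Throughout this section, $\rho=y-s$, $\mathcal Y=[-c,1+c]$, and $\mathcal Z$ has at least two points. The functions in $\Theta$ take values in $[0,1]$, as Engel curves for budget shares do.

Call $P$ *misspecified* if

$$\inf_{\theta\in\Theta}E_P\big|E_P[Y-\theta(X)|Z]\big|>0.$$

The class $\Theta$ is *$\mu$-Glivenko–Cantelli* if sample means of $\theta(X)$ converge to their expectations uniformly on $\Theta$, almost surely, when $X\sim\mu$.

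**THEOREM 4.1.** *Let Assumption 2.2 hold, and let $\mu$ be any law on $\mathcal X$. The following are equivalent.*

*(a) $\Theta$ is $\mu$-Glivenko–Cantelli.*

*(b) For every $P$ with $P_X=\mu$, the relaxed solutions are exactly the variables $S=\theta(X)$ with $\theta$ in the $L^1(\mu)$ closure of $\Theta$ and $E[Y-\theta(X)|Z]=0$.*

*(c) The test based on $L_n$ is consistent against every misspecified $P$ with $P_X=\mu$.*

*(d) For every misspecified $P$ with $P_X=\mu$, some valid test, at some sample size, has power above its level.*

*If "valid" is replaced by "$\mu$-valid," then (d) holds if and only if $\Theta$ is totally bounded in $L^1(\mu)$.*

When these conditions fail, the undetectable violation can be gross. In the proof, $Z$ shifts the mean of $Y$ and is independent of $X$, so no function of $X$ satisfies (1).

**EXAMPLE 4.1 (Monotonicity).** Let $\Theta$ consist of the continuous, coordinatewise nondecreasing functions from $[0,1]^d$ to $[0,1]$. On a grid of mesh $1/J$, bracket each function by its values at opposite corners of each cell. Telescoping along diagonals bounds the Lebesgue width of the bracket by $d/J$, and rounding leaves finitely many brackets. Hence $\Theta$ is Glivenko–Cantelli whenever $\mu$ has a density. Monotonicity alone then gives (b) and (c), with no bound on smoothness.

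**EXAMPLE 4.2 (Sobolev Balls).** Let $\Theta$ consist of the continuous functions from $[0,1]^d$ to $[0,1]$ whose $L^2$ Sobolev norm of integer order $\sigma\ge1$ is at most $B>0$. For $\sigma>d/2$, Example 2.1 applies.

For $\sigma<d/2$, a bump of width $h$ has norm $O(h^{d/2-\sigma})$. Every law with nonatomic $X$ and $S\in[0,1]$ is therefore interpolable, and (a) fails. Yet $\Theta$ is totally bounded in $L^1(\mu)$ when $\mu$ has a bounded density. The two criteria in Theorem 4.1 are thus different.

Our last result gives the cost of an unknown radius.

**COROLLARY 4.1.** *Let $\Theta$ be as in Example 2.2, and let $f=E[a(X)\theta(X)]$ with $a$ Borel and $|a|\le1$. Suppose $\mu=P_X$ is nonatomic and $h(Z)\equiv E[Y|Z]\in[0,1]$. Let $q(\cdot|Z)$ be the conditional quantile function of $a(X)$. Then*

$$\Gamma(P)=\Gamma_\mu(P)=\left[E\int_0^{h(Z)}q(u|Z)\,du,\ \ E\int_{1-h(Z)}^1q(u|Z)\,du\right]. \tag{9}$$

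*This is the identified set when $\theta$ may be any Borel function of $(X,Z)$ into $[0,1]$. Under Assumption 2.3, every valid or $\mu$-valid region covers each of its points with probability at least $1-\alpha$, for every $n$.*

For an illustration, let $(X,Z)$ be increasing transformations of a bivariate normal pair with correlation $1/2$, as in the simulations of Santos (2012). Let $Y$ be independent of them with mean $1/2$. Let $a(X)=\pm1$ according to whether $X$ exceeds its median. The instrument is complete, so the identified set of $f$ is $\{0\}$.

With $p(Z)=P(a(X)=1|Z)$, the upper endpoint of (9) is

$$E\min\{p(Z),1-p(Z)\}=\frac{\arccos(1/2)}{\pi}=\frac13.$$

Thus $\Gamma(P)=[-1/3,1/3]$. Knowledge of $\mu$ alone gives $[-1/2,1/2]$.

## 5. CONCLUSION

For bounded conditional moment models with a joint density, the relaxed identified set is exactly what uniformly valid inference can recover. In the additive model, the Glivenko–Cantelli property is the boundary beyond which relaxed solutions cease to be functions of the regressor.

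Our optimality results concern limit sets and exponential rates. We make no claim about local power or computation. For models in which a continuous covariate interacts with the endogenous regressor, the converse results cover specifications such as Example 2.3, but not arbitrary classes of functions of both variables.

## APPENDIX

### A. *Notation and Definitions*

We write $P^nF$ for the integral of $F$ under the product law, and KL for Kullback–Leibler divergence. The following sets are compact:

$$\mathcal V^+=\{(s,t,K):s\in K,\ C(t,K)\text{ contains the ball of radius }c\},$$

$$\mathcal D=\{(\pi,t,K):\pi(\mathcal Y\times K)=1,\ C(t,K)\text{ contains the ball of radius }c\}.$$

Set $\ell_j=\log\{1+\lambda_j(z,t,K)'\rho(y,s,t)\}$, a continuous function on $\mathcal W\times\mathcal V^+$.

The factors in (5) are uniformly bounded, so $L_n(\theta)$ is continuous in $(\theta(W_1),\ldots,\theta(W_n),K_\theta)$. By Assumption 2.2, $L_n$, $C_n$, and $C_n^\mu$ are unchanged when $\Theta$ is replaced by its countable subset. They are therefore measurable.

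### B. *Proofs*

**LEMMA A.1.** *Let laws $\nu_j$ on a product of compact metric spaces $\mathcal W\times\mathcal V$ have a common first marginal and converge weakly to $\nu$. If $h(w,v)$ is bounded, Borel in $w$, and continuous in $v$, then $\int h\,d\nu_j\to\int h\,d\nu$.*

PROOF. The map $w\mapsto h(w,\cdot)$ is bounded and Borel with values in the separable Banach space of continuous functions on $\mathcal V$. It is thus a limit of continuous maps in $L^1$ of the common marginal. The approximation error is uniform in $j$, and the claim holds for continuous maps. ∎

**PROOF OF THEOREM 2.1.** Let

$$h_N(w,v)=\inf_{g\in\mathcal F}\max_{i\le N}d(g(w_i),v_i).$$

This function is Borel in $w$ and Lipschitz in $v$. A law $\nu$ is interpolable if and only if $\int h_N\,d\nu^N=0$ for all $N$. By Lemma A.1, $\mathcal N(P)$ is closed, and hence compact. It contains the law of $(W,g(W))$ for each $g\in\mathcal F$.

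Changing one observation changes the Hausdorff distance by at most $2/n$. By the bounded differences inequality and Borel–Cantelli, it suffices to prove convergence in probability.

First let $\nu\in\mathcal N(P)$, and attach to each $W_i$ a draw $V_i$ from its conditional law under $\nu$. The empirical law of $(W_i,V_i)$ tends to $\nu$. By (4), it lies in the closure of $\{\hat\nu_{n,g}:g\in\mathcal F\}$. Applying this to a finite net of $\mathcal N(P)$ proves one half of the convergence.

For the other half, let $A$ be the closed set of laws at distance at least $\eta>0$ from $\mathcal N(P)$. Suppose that along a subsequence some $\hat\nu_{n,g}$ lies in $A$ with probability at least $p>0$. Let $g_n$ be the first such $g$ in an enumeration of $\mathcal F$, or the first element of $\mathcal F$ if there is none.

Along a further subsequence, $\hat\nu_{n,g_n}$ converges in distribution to a random law $\nu$. By the portmanteau theorem, $\nu\in A$ with probability at least $p$. Its first marginal is $P$ almost surely.

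Since $g_n$ is a symmetric function of the sample, the pairs $(W_i,g_n(W_i))$ are exchangeable. Let $\Pi_{n,N}$ be the law of the first $N$ of them. It differs from $E[\hat\nu_{n,g_n}^N]$ by at most $N^2/n$ in total variation, so it converges weakly to $E[\nu^N]$. Its $w$-marginal is exactly $P^N$, and $\int h_N\,d\Pi_{n,N}=0$.

Lemma A.1 now gives $E\int h_N\,d\nu^N=0$ for every $N$. Thus $\nu\in\mathcal N(P)$ almost surely, which is a contradiction. ∎

**LEMMA A.2.** *Let Assumption 2.1 hold.*

*(i) $D$ is nonnegative and continuous on $\mathcal D$, and convex in $\pi$. It vanishes if and only if $\int\rho(y,s,t)\,d\pi=0$.*

*(ii) For $(\nu,K)\in\mathcal N^+(P)$, $I(\nu,K)=\sup_jE_\nu[\ell_j]$.*

*(iii) Let $\theta\in\Theta$ and $t=\theta^Z(z)$ for some $z$. Let $p$ be a finitely supported law of $(Y,X)$, and let $\pi$ be the induced law of $(Y,\theta^X(X))$. For every $\eta>0$ there is a finitely supported law $q$ with*

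$$\int\rho(y,\theta^X(x),t)\,dq=0,\qquad \mathrm{KL}(p\|q)\le D(\pi,t,K_\theta)+\eta.$$

PROOF. (i) We have $0\le D\le\log(1+\|\rho\|_\infty/c)$. Define

$$D_l(\pi,t,K)=\max_{|a|\le1/c}\int\log\{1+(1-1/l)[a]_{t,K}'\rho\}\,d\pi.$$

On $\mathcal D$ the argument of the logarithm is at least $1/l$, so $D_l$ is continuous. Concavity of the logarithm gives $(1-1/l)D\le D_l\le D$. Hence $D_l\to D$ uniformly, and $D$ is continuous.

Convexity holds because $D$ is a supremum of affine functions of $\pi$. If $\int\rho\,d\pi=0$, Jensen's inequality gives $D=0$. Otherwise, a small positive multiple of $\int\rho\,d\pi$ gives a positive value.

(ii) Since $\lambda_j(z,t,K)\in\Lambda(t,K)$, we have $E_\nu[\ell_j]\le I(\nu,K)$.

Conversely, fix $l$ and $\eta>0$. Let $a(z,t)$ be the first element of a countable dense subset of the ball that attains $D_l(\nu_{z,t},t,K)$ to within $\eta$. This Borel function is a limit in probability of functions $g$ from our dense set. Bounded convergence gives

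$$\sup_jE_\nu[\ell_j]\ge(1-1/l)I(\nu,K)-\eta.$$

Let $l\to\infty$ and $\eta\to0$.

(iii) Write $\rho$ for $\rho(y,\theta^X(x),t)$, and abbreviate $\Lambda=\Lambda(t,K_\theta)$ and $C=C(t,K_\theta)$. The supremum defining $D$ is attained at some $\lambda_*$, and $1+\lambda_*'\rho>0$ on the support of $p$. Set

$$dp_1=\frac{dp}{1+\lambda_*'\rho},\qquad b=\int\rho\,dp_1,\qquad a=\lambda_*'b.$$

Then $p_1$ has mass $1-a$. The first-order condition is $\lambda'b\le a$ for all $\lambda\in\Lambda$. In particular, $a\ge0$.

For $\delta\in(0,1)$, put $\kappa=\delta+(1-\delta)a$ and $u=-(1-\delta)b/\kappa$. Then $\sup_{\lambda\in\Lambda}(-\lambda'u)<1$. By the bipolar theorem, $u$ is interior to $C$. The convex hull of the actual values of $\rho$ is dense in $C$, so it contains $u$. Hence some finitely supported law $p_2$ has $\int\rho\,dp_2=u$.

The probability measure $q=(1-\delta)p_1+\kappa p_2$ has $\int\rho\,dq=0$ and $\mathrm{KL}(p\|q)\le D-\log(1-\delta)$. Take $\delta$ small. ∎

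The next lemma constructs the least favorable distributions.

**LEMMA A.3.** *Let Assumptions 2.1–2.3 hold, let $(\nu,K)\in\mathcal N^+(P)$, and let $\eta>0$. There are random finitely supported laws $P_N$ on $\mathcal W$ and uniformly bounded random variables $J_N$ and $M_N$ with the following properties.*

*(a) $E[P_N^nF]\to P^nF$ as $N\to\infty$, for every $n$ and every bounded Borel $F$.*

*(b) $J_N\to J$ and $M_N\to M$ in mean, for constants with $J\le I(\nu,K)+\eta$ and $|M-E_\nu[m]|\le\eta$.*

*(c) For almost every realization there are $Q$ and $\theta\in\Theta_0(Q)$ with*

$$\mathrm{KL}(P_N\|Q)\le J_N+\eta,\qquad |f(P_N,\theta)-M_N|\le\eta.$$

PROOF. By uniform continuity, choose $\delta>0$ such that moving each of $s$, $t$, and $K$ by at most $2\delta$ changes $m$, and $D$ within $\mathcal D$, by at most $\eta/2$. Let $\bar S$ and $\bar T$ be finite-valued functions of $S$ and $T$, within $\delta$ of them and with values in their supports.

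Put $A=(Y,X,\bar S)$ and $B=(Z,\bar T)$. By Assumption 2.3, the law of $(A,B)$ is dominated by the product of $P_{YX}$, $P_Z$, and two counting measures. It therefore has a density $r$ with respect to the product of the laws of $A$ and $B$.

Take two independent i.i.d. sequences from $\nu$. Keep $(Y_i,X_i,S_i)$ from the first and $(Z_j,T_j)$ from the second. For $i,j\le N$, set

$$r_{ij}=r(A_i,B_j),\qquad \bar r_j=\frac1N\sum_ir_{ij},\qquad p_{ij}=\frac{r_{ij}}{N\bar r_j},$$

with $p_{ij}=1/N$ if $\bar r_j=0$. Define

$$P_N=\frac1N\sum_{i,j}p_{ij}\,\delta_{(Y_i,X_i,Z_j)},\qquad \pi_j=\sum_ip_{ij}\,\delta_{(Y_i,\bar S_i)},$$

$$J_N=\frac1N\sum_jD(\pi_j,\bar T_j,K),\qquad M_N=\frac1N\sum_j\int m(y,s,\bar T_j)\,d\pi_j.$$

Let $\pi(B)$ be the conditional law of $(Y,\bar S)$ given $B$. For fixed $j$, the strong law, applied conditionally on $B_j$, gives

$$\bar r_j\to1\quad\text{and}\quad\pi_j\to\pi(B_j)\text{ weakly},\quad\text{almost surely}. \tag{10}$$

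(a) Let $0\le F\le1$. In $P_N^nF$, keep only the terms with distinct $i$'s and distinct $j$'s. With the convention $0/0=0$, this gives

$$E[P_N^nF]\ge\Big(\frac{N!}{(N-n)!\,N^n}\Big)^2E\Big[F\big((Y_i,X_i,Z_i)_{i\le n}\big)\prod_{i\le n}\frac{r_{ii}}{\bar r_i}\Big].$$

By (10) and Fatou's lemma, the lower limit is at least $E[F\prod_ir_{ii}]=P^nF$. The same bound for $1-F$ proves (a).

(b) The indices $j$ are exchangeable. By (10), continuity, and bounded convergence, replacing each $\pi_j$ by $\pi(B_j)$ changes $J_N$ and $M_N$ by $o(1)$ in mean. The law of large numbers then gives

$$J=E[D(\pi(B),\bar T,K)],\qquad M=E_\nu[m(Y,\bar S,\bar T)].$$

Since $D$ is convex in $\pi$, conditioning on $(Z,T)$ instead of $B$ can only increase $J$. Both bounds now follow from the choice of $\delta$.

(c) By interpolability, there is almost surely a $\theta\in\Theta$ for which $\theta^X(X_i)$, $\theta^Z(Z_j)$, and $K_\theta$ are within $\delta$ of $S_i$, $T_j$, and $K$, for all $i,j\le N$. The bound on $f(P_N,\theta)$ follows.

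Apply Lemma A.2(iii) to $p_j=\sum_ip_{ij}\delta_{(Y_i,X_i)}$ with $t=\theta^Z(Z_j)$. It gives a law $q_j$ with zero mean residual and

$$\mathrm{KL}(p_j\|q_j)\le D(\pi_j,\bar T_j,K)+\eta.$$

Let $Q=N^{-1}\sum_jq_j\otimes\delta_{Z_j}$. Then $\theta\in\Theta_0(Q)$, even if some $Z_j$ coincide. Joint convexity of KL gives the required bound. ∎

No measurable choice of $(Q,\theta)$ is needed below. We use (c) only to obtain inequalities between measurable functions of the two sequences.

**PROOF OF THEOREM 3.1.** (i) If $\theta\in\Theta_0(Q)$, then $L_n(\theta)$ is a nonnegative martingale with mean one, and $L_n\le L_n(\theta)$. Apply the maximal inequality for nonnegative martingales.

(ii) Let $\hat\nu_{n,\theta}$ now include the coordinate $K_\theta$. For each $J$,

$$\frac1n\log L_n\ge\inf_{\theta\in\Theta}\max_{j\le J}\int\ell_j\,d\hat\nu_{n,\theta}-\frac{J\log2}n.$$

By Theorem 2.1, the right side tends almost surely to $\min_{\mathcal N^+(P)}\max_{j\le J}E_\nu[\ell_j]$. By compactness and Lemma A.2(ii), these minima increase to $I(P)$ as $J\to\infty$, and the infimum in (6) is attained.

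By Lemma A.2(i), $I(\nu,K)=0$ if and only if $\nu$ is a relaxed solution. It remains to check that every $\nu\in\mathcal N(P)$ occurs in some pair $(\nu,K)\in\mathcal N^+(P)$. Apply Theorem 2.1 with and without the coordinate $K_\theta$. The first set of empirical laws projects onto the second, so the same holds for their compact limits.

(iii) Let $(\nu,K)$ attain $I(P)$. Suppose first that $\log F$ is bounded. The variational inequality for KL and Lemma A.3(c) give

$$P_N^n\log F\le n\,\mathrm{KL}(P_N\|Q)+\log Q^nF\le n(J_N+\eta).$$

Take expectations and let $N\to\infty$ to obtain $P^n\log F\le n\{I(P)+2\eta\}$. Then let $\eta\to0$.

For general $F$, apply this to $\delta+(1-\delta)\min(F,H)$. Let $H\to\infty$, and use

$$\log F\le\log\{\delta+(1-\delta)F\}-\log(1-\delta)$$

before letting $\delta\to0$.

Finally, for a valid test $\varphi$ with power $\beta\ge\alpha$, take

$$F=\frac\beta\alpha\varphi+\frac{1-\beta}{1-\alpha}(1-\varphi).$$

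Its mean is at most one on $\mathbf P_0$. By concavity, $P^n\log F$ is at least the left side of (7). ∎

**PROOF OF THEOREM 3.2.** (i) Fix $\theta\in\Theta_0(Q)$. By the Markov and Hoeffding inequalities, the events $L_n(\theta)\ge3/\alpha$ and $|m_n(\theta)-f(Q,\theta)|>\delta_n$ each have probability at most $\alpha/3$.

(ii) Work on the event where Theorem 2.1 holds for $\mathcal N^+(P)$. Let $\gamma_n\in C_n$ along a subsequence. Choose $\theta_n$ with $L_n(\theta_n)<3/\alpha$ and $|m_n(\theta_n)-\gamma_n|\le2\delta_n$.

Along a further subsequence, $\hat\nu_{n,\theta_n}\to(\nu,K)\in\mathcal N^+(P)$. For each $j$,

$$\int\ell_j\,d\hat\nu_{n,\theta_n}\le\frac{j\log2+\log(3/\alpha)}n.$$

Thus $I(\nu,K)=0$, so $\nu\in\mathcal N_0(P)$ and $\gamma_n\to E_\nu[m]\in\Gamma(P)$. No subsequence of points of $C_n$ can therefore stay away from $\Gamma(P)$.

(iii) Let $\gamma=E_\nu[m]$ with $\nu\in\mathcal N_0(P)$. Choose $K$ with $(\nu,K)\in\mathcal N^+(P)$, so that $I(\nu,K)=0$. For $\tau>0$, let $F_\tau$ be the conditional probability, given the data, that $\operatorname{dist}(\gamma,C)\le\tau$. Take $\eta>0$ with $3\eta+\sqrt{6\eta}<\tau$.

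With probability tending to one, Lemma A.3 supplies $Q$ and $\theta\in\Theta_0(Q)$ with $\mathrm{KL}(P_N\|Q)\le3\eta$ and $|f(P_N,\theta)-\gamma|\le3\eta$. Pinsker's inequality gives $|f(Q,\theta)-\gamma|<\tau$, so $Q^nF_\tau\ge1-\alpha$ by (3). Applying Pinsker's inequality to the product laws yields

$$P_N^nF_\tau\ge1-\alpha-\sqrt{3n\eta/2}.$$

By Lemma A.3(a), the same bound holds for $P^nF_\tau$. Let $\eta\to0$ and then $\tau\to0$, using that $C$ is closed. ∎

**PROOF OF THEOREM 3.3.** Validity follows as before, with the remaining $\alpha/3$ spent on the new requirement. In the proof of Theorem 3.2(ii), that requirement forces $\nu_{XS}\in\mathcal G$. Hence $C_n^\mu$ shrinks to $\Gamma_\mu(P)$.

For the converse, let $\nu$ generate $\gamma\in\Gamma_\mu(P)$, and let $G_{\theta_j}\to\nu_{XS}$. Fix $\eta>0$. Partition $\mathcal S$ into finitely many cells $H_b$ whose boundaries are $\nu_S$-null and on which $\rho$ and $m$ vary by at most $\eta$, uniformly in $y$. Choose $s_b\in H_b$, and set $\bar S=s_b$ when $S\in H_b$. Define

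$$u_{jb}(x)=1\{\theta_j(x)\in H_b\},\qquad u_b(x)=\nu(S\in H_b|X=x),$$

$$a_b(w)=\frac{\nu(S\in H_b|W=w)}{u_b(x)},$$

with $a_b=1$ where $u_b=0$. Then $E_P[a_b|X]=1$ and $\sum_bu_ba_b=1$.

By the portmanteau theorem and the density of continuous functions in $L^1(\mu)$, we have $u_{jb}\to u_b$ weak-star in $L^\infty(\mu)$. Define

$$dQ_j=\sum_bu_{jb}a_b\,dP.$$

This law has $X$-marginal $\mu$. Tensor products of the $u_{jb}$ converge weak-star in $L^\infty(\mu^n)$. Expanding the product density and conditioning on $X_1,\ldots,X_n$ therefore gives

$$Q_j^nF\to P^nF\quad\text{for every bounded Borel }F. \tag{11}$$

Replacing $\theta_j(x)$ by $s_b$ on $\{u_{jb}=1\}$ shows in the same way that $\limsup_j|f(Q_j,\theta_j)-\gamma|\le2\eta$.

Next let $e_j(z)=E_{Q_j}[\rho(Y,\theta_j(X))|Z=z]$, and let $p$ be the density in Assumption 2.3. The same replacement gives

$$E_{Q_j}|e_j(Z)|\le\eta+\int\Big|\sum_b\int\rho(y,s_b)\,u_{jb}\,a_b\,p\;dP_{YX}\Big|\,dP_Z.$$

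For almost every $z$, the sum converges to $E_\nu[\rho(Y,\bar S)|Z=z]$, whose norm is at most $\eta$. It is dominated by the integrable function $\|\rho\|_\infty\sum_bE_P[a_b|Z]$. Hence $\limsup_jE_{Q_j}|e_j|\le2\eta$.

We now make the moment condition exact. With probability $|e_j(Z)|/(c+|e_j(Z)|)$, independently given $Z$, replace $Y$ by a draw $Y'$ satisfying

$$E[\rho(Y',\theta_j(X))|X,Z]=-c\,e_j(Z)/|e_j(Z)|.$$

By hypothesis and Carathéodory's theorem, such a draw exists on $k+1$ points. The points and weights can be chosen measurably, because they solve a continuous equation on a compact set.

The resulting law $Q_j'$ has $X$-marginal $\mu$, and $\theta_j\in\Theta_0(Q_j')$. Its total variation distance from $Q_j$ is at most $2\eta/c+o(1)$.

If $\tau>2\eta+4\eta/c$, then $\mu$-validity gives $(Q_j')^nF_\tau\ge1-\alpha$ for large $j$. By (11),

$$P^nF_\tau\ge1-\alpha-2n\eta/c.$$

Let $\eta\to0$ and then $\tau\to0$. ∎

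**PROOF OF THEOREM 4.1.** We use two standard facts. A uniformly bounded countable class is Glivenko–Cantelli if and only if its expected Rademacher averages tend to zero. This property is preserved by composition with uniformly Lipschitz maps. Both follow from symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12).

(a)⇒(b). Under an interpolable law, the class $\{|s-\theta(x)|:\theta\in\Theta\}$ is Glivenko–Cantelli, and its sample means have infimum zero. Thus $\inf_\theta E|S-\theta(X)|=0$, so $S=\theta(X)$ for some $\theta$ in the closure of $\Theta$. Conversely, every element of the closure gives an interpolable law, because $\mathcal N(P)$ is closed.

(b)⇒(c)⇒(d). Under (b), a misspecified $P$ has no relaxed solution. Apply Theorem 3.1(i) and (ii).

(d)⇒(a). Suppose (a) fails. Identify two points of $\mathcal Z$ with $\pm1$, and let $Z$ be a fair sign independent of $X$. Then

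$$E\sup_{\theta\in\Theta}\Big|\frac1n\sum_iZ_i\theta(X_i)\Big|$$

does not tend to zero. By Theorem 2.1, some interpolable law of $(X,Z,S)$ has $E[ZS]\ne0$.

Put $Y=S$, and let $P$ be the law of $(Y,X,Z)$. For every $\theta$, we have $E[Z(Y-\theta(X))]=E[ZS]$, so $P$ is misspecified. Yet $S$ is a relaxed solution, and Assumption 2.3 holds because $Z$ is binary. Theorem 3.1 shows that (d) fails.

It remains to prove the last claim. If $\Theta$ is totally bounded in $L^1(\mu)$, every element of $\mathcal G$ equals $G_\theta$ for some $\theta$ in the closure of $\Theta$. Then $\Gamma_\mu(P)$ is empty for every misspecified $P$. Rejecting when $C_n^\mu$ is empty gives a consistent $\mu$-valid test.

Otherwise, choose $\theta_j\in\Theta$ that are uniformly separated in $L^1(\mu)$ and such that $G_{\theta_j}$ converges to the law of some $(X,S)$. If $S=\theta(X)$, then Lemma A.1 with $h=|s-\theta(x)|$ would give $\theta_j\to\theta$ in $L^1(\mu)$. Hence $E[\operatorname{Var}(S|X)]>0$.

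Draw $Z\in\{\pm1\}$ with $E[Z|X,S]=S-E[S|X]$, and put $Y=S$. Then $Z$ is a fair sign independent of $X$, and $E[ZS]>0$. As before, $P$ is misspecified, but $\Gamma_\mu(P)\neq\emptyset$.

A $\mu$-valid test yields a $\mu$-valid region that is empty upon rejection and equals $[-1,1]$ otherwise. By Theorem 3.3, its power at $P$ is at most $\alpha$. ∎

**PROOF OF COROLLARY 4.1.** By Example 2.2, every law of $(W,S)$ with $W\sim P$ and $S\in[0,1]$ is interpolable.

Its $(X,S)$-marginal also lies in $\mathcal G$. To see this, partition $\mathcal X$ into small cells and discretize $S$. Since $\mu$ is nonatomic, each cell can be split in proportion to the conditional law of the discretized $S$ in that cell. This gives a step function whose graph approximates the law of $(X,S)$. That function is in turn an $L^1(\mu)$ limit of polynomials with values in $[0,1]$. By Lemma A.1, the appended coordinate $a(X)$ is preserved in all these limits.

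Both $\Gamma(P)$ and $\Gamma_\mu(P)$ therefore equal

$$\{E[a(X)S]:\ 0\le S\le1,\ E[S|Z]=h(Z)\}.$$

Replacing $S$ by $E[S|X,Z]$ changes neither the objective nor the constraints. This gives the stated interpretation.

The set is convex. Given $Z$, the maximum is attained by setting $S=1$ on the upper $h(Z)$ fraction of the distribution of $a(X)$, splitting ties, and $S=0$ elsewhere. The minimum uses the lower fraction. This is the trimming argument used by Cross and Manski (2002), and it yields (9). The coverage claim follows from Theorems 3.2 and 3.3. ∎
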